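# On linear decision trees that serve all Lipschitz concave functionals at once in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider any distribution on a probability simplex of dimension $d$. Suppose that each 1-Lipschitz concave functional has its own partition into $m$ cells that loses at most $\epsilon\in(0,1]$. It is shown that a *single decision tree*, with hyperplane splits and $O(m)$ leaves, then loses $O(\epsilon\log(e/\epsilon))$ for all of these functionals at once. If the hypothesis holds for every distribution on the same support, the logarithm disappears and the trees for different accuracies can be nested. The constants depend only on $d$, and the proofs are existence proofs.

## 1. Introduction

A decision tree summarizes each object by the leaf into which it falls. The quality of the summary is commonly measured by a concave functional, such as the entropy, the Gini index or a Bayes risk. Karakos et al. (2008) showed that, in the limit of infinitely long data sequences, a split that minimizes a strictly concave functional of the class distribution never divides a class. In that limit, recursive splitting ends in pure leaves, so neither the restriction to trees nor the choice of functional costs anything.

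With finite sequences the classes overlap, and both may be costly. The choice of functional is especially delicate in the *unsupervised* case, where labels, priors and misclassification costs are supplied only after the clusters have been formed. We therefore compare one tree with a competitor who may use *any* partition into $m$ cells, and who chooses it *after* learning the functional.

Suppose that the competitor loses at most $\epsilon$ on every 1-Lipschitz concave functional. We prove that, for every data distribution in fixed dimension $d$, some tree with hyperplane splits and $O(m)$ leaves loses $O(\epsilon\log(e/\epsilon))$ on all of them (Theorem 1). For $N$ equally weighted data points, the loss is also $O(\epsilon\log 2N)$. If the competitor's guarantee holds for all distributions on the support of the data, the loss is $O(\epsilon)$, and one growing tree serves every $\epsilon$ (Theorem 2). One consequence is that, for every model with a fixed number of classes, trees of linear likelihood tests with $O(m)$ leaves come within a logarithmic factor of the smallest Le Cam deficiency of any $m$-valued statistic.

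The closest earlier results treat one functional at a time. Optimal cells may then be taken convex (Chou, 1991; Burshtein et al., 1992), but they need not form a tree. The worst-case loss of an unrestricted partition has order $m^{-2/d}$, both for a Lipschitz functional (Dudley, 1974; Bronshtein and Ivanov, 1975) and for mutual information with a given prior (Kartowsky and Tal, 2017; Tal, 2017); see Bhatt et al. (2021) for multiplicative bounds. Arya et al. (2017) approximate one convex body by a search structure of worst-case optimal size and logarithmic depth, which is a directed acyclic graph of overlapping ellipsoids. For squared Euclidean error, trees have been compared with unrestricted partitions instance by instance (Dasgupta et al., 2020; Makarychev and Shan, 2022). For a general prescribed concave functional, such a comparison already fails in dimension three.

Section 2 fixes the notation, and Section 3 describes how the trees are grown. Section 4 gives two examples that delimit what can be expected. The main results are stated and proved in Section 5.

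The central idea is that *a least favorable concave functional determines a geometry in which nearness controls all the other functionals*. The balls of this geometry are convex, so hyperplane trees can follow it.

## 2. Mathematical preliminaries

Throughout, $\Omega$ is a compact convex subset of the closed unit ball of $\mathbb R^d$, and $\mu$ is a Borel probability measure on $\Omega$. The simplex of probability mass functions (pmfs) on $d+1$ letters, centered at its barycenter, is such a set. The Euclidean norm is $|\cdot|$. Unless otherwise noted, $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line.

For a finite Borel partition $\mathcal A$ of $\Omega$, let $\bar x_A$ be the $\mu$-centroid of the cell $A$; null cells are ignored. The *loss* of $\mathcal A$ for a concave functional $J$ is

$$\Delta_J(\mathcal A)=\sum_{A\in\mathcal A}\mu(A)J(\bar x_A)-\int J\,d\mu .$$

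If $\mu$ is the empirical distribution of the word-frequency vectors of $N$ documents and $J$ is the entropy, then $N\Delta_J$ is the sum of Kullback–Leibler divergences minimized by Karakos et al. (2008). If $\mu$ is the law of the posterior class distribution and $J$ is a Bayes risk, then $\Delta_J$ is the excess risk of the best *post hoc* labeling of the cells.

A *linear tree* has root $\Omega$, and each internal node is divided into its intersection with a closed halfspace and the remainder. We identify a finite tree with the partition formed by its leaves.

**Definition 1.** Let $\mathcal J$ be the set of concave 1-Lipschitz functions on $\Omega$. For $m\ge1$ and compact $\Gamma\subseteq\Omega$, put

$$\epsilon_m(\mu)=\sup_{J\in\mathcal J}\ \inf_{|\mathcal A|\le m}\Delta_J(\mathcal A),\qquad \epsilon_m(\Gamma)=\sup_{\nu:\,\nu(\Gamma)=1}\epsilon_m(\nu).$$

It is convenient to work with convex functions. Let $\mathcal F$ consist of the convex 1-Lipschitz functions $f$ on $\mathbb R^d$ with $f(0)=0$. This set is convex, and compact under locally uniform convergence. Up to additive constants, $\mathcal J$ consists of the restrictions of the functions $-f$, $f\in\mathcal F$. Fix a subgradient $v(y)$ of $f$ at each $y$, and write

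$$B_f(x,y)=f(x)-f(y)-\langle v(y),x-y\rangle,\qquad S_f(x,u)=f(x+u)+f(x-u)-2f(x).$$

With $f^+=f+|\cdot|$ and $h>0$, define

$$M_f(x,h)=\{u:S_{f^+}(x,u)\le h\}.$$

This symmetric convex body is a functional form of the region of Macbeath (1952). We write $|u|_{f,x,h}$ for the norm whose unit ball it is. Four elementary properties will be used.

**(P1)** For any points $r_A$, we have $\Delta_{-f}(\mathcal A)\le\sum_A\int_AB_f(x,r_A)\,d\mu(x)$, with equality when $r_A=\bar x_A$. Indeed, the two sides differ by $\sum_A\mu(A)B_f(\bar x_A,r_A)$.

**(P2)** $S_f\big(\frac{x+y}2,\frac{x-y}2\big)\le B_f(x,y)\le S_f(x,2(y-x))$. To see this, let $b=B_f(\cdot,y)$. It is convex and nonnegative, vanishes at $y$, and satisfies $S_b=S_f$. The first inequality follows at once, and the second follows from $b(3x-2y)\ge3b(x)$.

**(P3)** For $t\ge1$, convexity gives $M_f(x,h)\subseteq M_f(x,th)\subseteq tM_f(x,h)$. Since $2|u|-2|x|\le S_{f^+}(x,u)\le4|u|$,

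$$\frac{|u|}{|x|+h/2}\le|u|_{f,x,h}\le\frac{4|u|}h .$$

The norm depends continuously on $(f,x,h)$. Indeed, the bodies are locally bounded, and a perturbation of $S_{f^+}$ by at most $\delta$ changes them by at most a dilation factor $1+\delta/h$.

**(P4)** If $|y-x|_{f,x,h}\le1/8$, then $|\cdot|_{f,x,h}$ and $|\cdot|_{f,y,h}$ agree within a factor of 4. Suppress $f,h$, and subtract from $f^+$ a supporting affine function at $x$. The result takes values in $[0,h]$ on $x+M_f(x,h)$. If $|y-x|_x\le1/2$ and $|u|_x\le1/2$, it follows that $S_{f^+}(y,u)\le2h$, so $|u|_y\le2$. Thus $|\cdot|_y\le4|\cdot|_x$. When $|y-x|_x\le1/8$, this gives $|x-y|_y\le1/2$, and the roles of $x$ and $y$ can be exchanged.

## 3. Tree growing via Macbeath neighborhoods

### 3.1. The neighborhoods

Put $\sigma=64d$ and $h_k=\sigma^{-4k}$ for $k\in\mathbb Z$. Call a sequence $g_0,g_1,\ldots\in\mathcal F$ *admissible* if $S_{g_{k+1}}\le2S_{g_k}$ for all $k$. Given such a sequence, define

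$$\|u\|_{x,k}=\max_{0\le j\le k}\sigma^{k-j}|u|_{g_j,x,h_j}\quad(k\ge0),\qquad \|u\|_{x,k}=\tfrac12\sigma^k|u|\quad(k<0).$$

The neighborhoods of level $k$ are

$$E_k(x)=\{y\in\mathbb R^d:\|y-x\|_{x,k}\le1/8\},\qquad E_k(Z)=\bigcup_{z\in Z}E_k(z).$$

They behave like the multilevel ellipsoid covers of Dahmen et al. (2010).

**Lemma 1.** *Let $x,y\in\Omega$ and $k\in\mathbb Z$.*

(a) *$\sigma\|\cdot\|_{x,k}\le\|\cdot\|_{x,k+1}\le2\sigma^4\|\cdot\|_{x,k}$, and $\Omega\subseteq E_{-1}(x)$.*

(b) *If $E_k(x)$ meets $E_k(y)$, then $E_k(y)\subseteq E_{k-1}(x)$.*

(c) *If $y\in E_{k-7}(x)$, then $\|\cdot\|_{x,k}$ and $\|\cdot\|_{y,k}$ agree within a factor $C$. At most $C$ such points $y$ can have pairwise disjoint sets $E_k(y)$.*

**Proof.** Admissibility and (P3) give $|\cdot|_{g_{k+1},x,h_{k+1}}\le2\sigma^4|\cdot|_{g_k,x,h_k}$, which proves the inequalities in (a) for $k\ge0$. The rest of (a) follows from the definition and from $\frac23|u|\le\|u\|_{x,0}\le4|u|$.

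Property (P4) passes to the norms $\|\cdot\|_{x,k}$. Applying it twice, through a common point of $E_k(x)$ and $E_k(y)$, gives $\|\cdot\|_{x,k}\le16\|\cdot\|_{y,k}$. Every $p\in E_k(y)$ then has $\|p-x\|_{x,k}\le33/8$, and (b) follows from (a).

For (c), apply (P4) at level $k-7$, followed by (a). By (b), the sets $E_k(y)$ lie in $E_{k-8}(x)$, and each occupies at least a fraction $c$ of its volume. ■

### 3.2. The procedure

Let $Z\subseteq\Omega$ be a nonempty, possibly infinite, set of *sites*. Choose $Z_{-1}\subseteq Z_0\subseteq\cdots\subseteq Z$, where $Z_k$ is maximal subject to the sets $E_k(z)$, $z\in Z_k$, being pairwise disjoint. By Lemma 1, each $Z_k$ is finite, $Z_{-1}$ is a single point, and

$$E_k(Z)\subseteq E_{k-1}(Z_k).\tag{1}$$

For $k\ge2$, call $z\in Z_k$ *active at stage $k$* if $E_{k-4}(z)$ contains another point of $Z_k$. Auerbach's lemma provides linear forms $\xi_1,\ldots,\xi_d$, depending on $z$ and $k$, such that

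$$\max_i|\xi_i(u)|\le8\|u\|_{z,k-1}\le d\max_i|\xi_i(u)|.$$

The *box* of an active site is $R_{z,k}=\{y:\max_i|\xi_i(y-z)|\le t_k\}$, where $t_k\in[1,2]$ will be chosen below. Then

$$E_{k-1}(z)\subseteq R_{z,k}\subseteq E_{k-2}(z).\tag{2}$$

Every leaf will carry a representative site, and $r(x)$ denotes the representative of the leaf containing $x$. The tree $T_1$ is the root, represented by the point of $Z_{-1}$. At stage $k\ge2$, we obtain $T_k$ by treating each leaf of $T_{k-1}$ as follows.

- **Splitting rule:** Split the leaf successively by the $2d$ defining halfspaces of every stage-$k$ box that it meets. Omit splits with an empty side.
- **Labeling rule:** A resulting piece that lies in a stage-$k$ box is represented by the center of one such box. Every other piece keeps the old representative.

The outcome is an approximate Voronoi diagram in the sense of Har-Peled (2001). In Euclidean geometry, related linear-size constructions are due to de Berg (2000) and Arya and Malamatos (2002). Our count of active sites follows the usual one for net-trees (Har-Peled and Mendel, 2006). The additional difficulty here is that the shapes of the neighborhoods change with position and scale.

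**Lemma 2.** *The numbers $t_k$ can be chosen so that, for every $k\ge1$, the tree $T_k$ has at most $C|Z_k|$ leaves and depth at most $Ck$, and its representatives satisfy*

$$r(x)\in E_{j-3}(x)\qquad\text{whenever } j\le k\text{ and }x\in\Omega\cap E_j(Z).\tag{3}$$

**Proof.** *Representatives.* Let $i\le k$ be the last stage at which $x$ lies in a box, with $i=1$ if there is none. Then $z=r(x)$ belongs to $Z_i$, and $x\in E_{i-2}(z)$. By Lemma 1(b), it suffices to show that $x\in E_{j-2}(z)$. This is clear if $i\ge j$.

Otherwise, suppose inductively that $x\in E_{l-2}(z)$, where $i\le l<j$. By (1), $x\in E_l(z')$ for some $z'\in Z_{l+1}$. By (2) and the choice of $i$, the site $z'$ is inactive at stage $l+1$. But $z\in Z_{l+1}\cap E_{l-3}(z')$ by Lemma 1(b), so $z=z'$. Hence $x\in E_{l-1}(z)$, which completes the induction.

*Locality and depth.* Suppose that a leaf of $T_{k-1}$, with representative $r$, meets both $R_{z',k}$ and $R_{z,l}$, where $l\ge k$. A point $x$ of the leaf in $R_{z,l}$ lies in $E_{k-2}(z)$. By (3) and Lemma 1(b), $r\in E_{k-5}(x)\subseteq E_{k-6}(z)$. Likewise $r\in E_{k-6}(z')$, and therefore

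$$z'\in E_{k-7}(z).\tag{4}$$

Taking $l=k$ and using Lemma 1(c), we see that a leaf of $T_{k-1}$ meets at most $C$ stage-$k$ boxes. Each stage thus cuts a leaf into at most $C$ pieces and adds at most $C$ to the depth.

*Active sites.* Let $a_l$ be the number of sites active at stage $l$. If $z$ is one of them, take $z'\ne z$ in $Z_l\cap E_{l-4}(z)$. Let $w$ be whichever of $z,z'$ enters the sequence $(Z_i)$ later, say at index $b$. Since $E_b(z)$ and $E_b(z')$ are disjoint, $l-4<b\le l$. Also $z\in E_{l-5}(w)$. Charge the pair $(z,l)$ to $w$. By Lemma 1(c), each $w$ receives at most $C$ charges, so

$$\sum_{l\le k}a_l\le C|Z_k|.\tag{5}$$

*Choice of $t_k$.* Let $z$ be active at stage $l>k$. Call $(z,l)$ *crossed at stage $k$* if $E_{l-2}(z)$ meets a facet hyperplane of a box $R_{z',k}$ whose center satisfies (4). There are at most $C$ such boxes. For their linear forms, and for $y\in E_{l-2}(z)$, Lemma 1(a),(c) gives

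$$|\xi_i(y-z)|\le C\|y-z\|_{z,k-1}\le C\sigma^{k-l}.$$

If $t_k$ is uniform on $[1,2]$, the probability of a crossing is therefore at most $C\sigma^{k-l}$.

Let $X_{k,l}$ count the sites $z$ for which $(z,l)$ is crossed at stage $k$. This count involves no dilation other than $t_k$. The sum $\sum_{l>k,\,a_l>0}\sigma^{(l-k)/2}X_{k,l}/a_l$ has expectation at most $C$. We may thus fix $t_k$ so that

$$X_{k,l}\le C\sigma^{-(l-k)/2}a_l\qquad\text{for all }l>k.\tag{6}$$

*Leaves.* Two leaves of $T_{l-1}$ that meet $R_{z,l}$ are separated by the split at their last common ancestor, made at some stage $k<l$. Its hyperplane meets the convex set $R_{z,l}$, and it comes from a box satisfying (4). So $(z,l)$ is crossed at stage $k$.

If $k_*$ is the first stage at which $(z,l)$ is crossed, at most $C(l-k_*)$ halfspaces can occur in this way. Since $n$ halfspaces in $\mathbb R^d$ determine at most $C(1+n)^d$ membership patterns, at most $C(l-k_*)^d$ leaves meet $R_{z,l}$. If there is no crossing, only one leaf does. By (6), stage $l$ creates at most

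$$C\Big(a_l+\sum_{k<l}(l-k)^dX_{k,l}\Big)\le Ca_l$$

leaves. Summing over $l$ and using (5) completes the proof. ■

## 4. Two examples

### 4.1. Trees cannot compete functional by functional

Let $\mu$ be uniform on the unit ball of $\mathbb R^3$. Take distinct $s_1,\ldots,s_n\in[0,1/4]$, and let $P$ consist of the $2n$ points $(s_i,0,-1/4)$ and $(0,s_j,1/4)$. The functional

$$J(x)=\min_{p\in P}\big(|p|^2-2\langle p,x\rangle\big)$$

belongs to $\mathcal J$. It is affine on each of the $2n$ Voronoi cells of $P$, so that partition has zero loss.

Near the point $(s_i,s_j,s_i^2-s_j^2)$, the function $J$ has a crease with normal $(s_i,-s_j,-1/2)$. These creases lie in $n^2$ distinct planes. A linear tree with at most $n^2$ leaves omits one of the planes. Some leaf then contains a piece of a crease in its interior, and the loss is positive. The loss is continuous in the splitting planes, so by compactness it is bounded away from zero over all such trees.

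This is the kind of quadratic obstruction familiar from binary space partitions (Paterson and Yao, 1990). It shows that the supremum over $J$ in Definition 1 cannot be replaced by one prescribed functional.

### 4.2. Minimizing one smooth functional is not enough

Let $\Omega=[0,1]$ and fix $n$. Place mass $(1-p)/2$ at each of $1/4$ and $1/4+\delta$, and mass $p/n$ at each of $n$ fixed points of $[1/2,3/4]$. Isolating the two heavy atoms shows that $\epsilon_3(\mu)\le p$.

Now allow $n+1$ cells and minimize the loss for the binary entropy or the Gini index. Exactly one pair of atoms is merged. Merging the heavy pair costs $O(\delta^2)$, while any other pair costs at least $c_np$. Take $\delta=c_n'\sqrt p$ with $c_n'$ small, and let $p\to0$. The heavy pair is then merged. The resulting loss for $J(x)=-|x-1/4-\delta/2|$ has order $\sqrt p$, far more than $p\log(e/p)$.

## 5. Comparison of trees with arbitrary partitions

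We can now state the main results.

**Theorem 1.** *Let $\mu$ be any probability measure on $\Omega$, and suppose that $\epsilon_m(\mu)\le\epsilon$, where $0<\epsilon\le1$. There is a linear tree $T$, with at most $Cm$ leaves and depth at most $C\log(e/\epsilon)$, such that*

$$\Delta_J(T)\le C\epsilon\log(e/\epsilon)\qquad\forall J\in\mathcal J.$$

*If $\mu$ is the empirical distribution of $N$ points, the logarithm in the loss can be replaced by $\min\{\log(e/\epsilon),\log2N\}$. The constant $C$ depends only on $d$.*

**Theorem 2.** *Let $\mu$ be supported on a compact set $\Gamma\subseteq\Omega$. There are linear trees $T(\epsilon)$, $0<\epsilon\le1$, which grow by splitting leaves as $\epsilon$ decreases, such that*

$$\Delta_J(T(\epsilon))\le C\epsilon\qquad\forall J\in\mathcal J.$$

*The tree $T(\epsilon)$ has depth at most $C\log(e/\epsilon)$, and it has at most $Cm$ leaves whenever $\epsilon_m(\Gamma)\le\epsilon$. The constant $C$ depends only on $d$.*

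**Remark 1.** No partition into $m$ cells can lose less than $\epsilon_m(\mu)$ uniformly over $\mathcal J$. Up to a constant factor in the number of cells, Theorem 1 is therefore optimal within the logarithm for each distribution. In the same sense, Theorem 2 is minimax optimal within a constant for each support. We do not know whether the logarithm in Theorem 1 is necessary.

**Remark 2.** In the limit of infinitely long sequences from $K$ classes, $\Gamma$ has at most $K$ points and $\epsilon_K(\Gamma)=0$. The trees $T(\epsilon)$ then stabilize and have zero loss. This is the perfect-classification regime of Karakos et al. (2008).

**Remark 3.** The trees depend on $\mu$ but not on $J$. We make no claim about the time needed to find them, or about greedy splitting rules.

The proofs use two more lemmas. The first shows that some functional penalizes every cell that does not respect the neighborhoods. It uses logarithmic Laplace smoothing, as in the entropic barrier of Bubeck and Eldan (2015).

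**Lemma 3.** *For every admissible sequence and every $k\ge0$, there is a differentiable $F_k\in\mathcal F$ such that*

$$B_{F_k}(x,y)\ge ch_k\qquad\text{whenever }x,y\in\Omega\text{ and }x\notin E_k(y).$$

**Proof.** Fix $f\in\mathcal F$ and $h>0$, and let $\phi^*$ be the convex conjugate of $\phi=f^+$. It is nonnegative, vanishes on a ball of radius 1, and is infinite for $|v|>2$. Hence

$$G(x)=h\log\int\exp\frac{\langle v,x\rangle-\phi^*(v)}h\,dv$$

is finite, smooth, convex and 2-Lipschitz. We claim that

$$S_G(x,u)\ge ch\min\{1,|u|_{f,x,h}^2\}.\tag{7}$$

Fix $x$ and a subgradient $v_0$ of $\phi$ at $x$. The convex function $\psi(v)=\phi(x)+\phi^*(v)-\langle v,x\rangle$ is nonnegative and vanishes at $v_0$. The set $Q=\{\psi\le h\}$ is a convex body. Write $w(u)=\max_{v,v'\in Q}\langle v-v',u\rangle$ for its width.

We first bound the width from below. Suppose that $|u|_{f,x,h}=1$, so that $S_\phi(x,u)=h$. Replacing $u$ by $-u$ if necessary, we have $b:=\phi(x+u)-\phi(x)-\langle v_0,u\rangle\ge h/2$. Take a subgradient $v_1$ at $x+u$, and put $a=\langle v_1-v_0,u\rangle$. Then $a\ge b$ and $\psi(v_1)=a-b\le a$. By convexity, $v_0+\frac h{2a}(v_1-v_0)\in Q$, so $w(u)\ge h/2$. By homogeneity,

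$$w(u)\ge\tfrac h2|u|_{f,x,h}\qquad\text{for all }u.$$

Let $V,V'$ be independent, with density proportional to $e^{-\psi/h}$. For $t\ge1$ we have $\{\psi\le th\}\subseteq v_0+t(Q-v_0)$, whence $\int e^{-\psi/h}\le(1+d!)\operatorname{vol}Q$. The density is thus at least $c/\operatorname{vol}Q$ on $Q$.

Shrink $Q$ by a factor of 4 toward a maximizer of $\langle\cdot,u\rangle$, and also toward a minimizer. With probability at least $c$, $V$ lies in the first copy and $V'$ in the second, in which case $\langle V-V',u\rangle\ge w(u)/2$. Therefore

$$S_G(x,u)=h\log\mathbb E\cosh\frac{\langle V-V',u\rangle}h\ge h\log\Big(1+\frac{c\,w(u)^2}{h^2}\Big),$$

which proves (7).

Let $G_j$ be the function obtained from $(g_j,h_j)$, and put

$$F_k=\frac14\sum_{j=0}^k\sigma^{-2(k-j)}\big(G_j-G_j(0)\big)\in\mathcal F.$$

Since $\sigma^{-2(k-j)}h_j=\sigma^{2(k-j)}h_k$, (7) gives $S_{F_k}(p,u)\ge ch_k\min\{1,\|u\|_{p,k}^2\}$.

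Finally, let $x\notin E_k(y)$, and take $p=(x+y)/2$ and $u=(x-y)/2$. If $\|u\|_{p,k+1}\le1/8$, then $x,y\in E_{k+1}(p)$, and Lemma 1(b) gives the contradiction $x\in E_k(y)$. Hence $\|u\|_{p,k}\ge c$ by Lemma 1(a), and (P2) completes the proof. ■

The second lemma produces the least favorable functional. We use the fixed-point theorem of Fan (1952) and Glicksberg (1952): a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if it has a closed graph and nonempty convex values.

**Lemma 4.** *Let $\tau:\mathcal F\times\Omega\to(0,\infty)$ be continuous. There is $f_*\in\mathcal F$ with the following property. If each cell $A$ of a partition $\mathcal A$ is assigned a point $r_A$ such that*

$$|r_A-x|_{f_*,x,\tau(f_*,x)}\le1/4\qquad\text{for $\mu$-almost all }x\in A,$$

*then $\Delta_J(\mathcal A)\le2^d\int\tau(f_*,x)\,d\mu(x)$ for every $J\in\mathcal J$.*

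**Proof.** Write $M(f,x)=M_f(x,\tau(f,x))$, and define

$$\Psi(f,g)=\int_\Omega\frac1{\operatorname{vol}M(f,x)}\int_{M(f,x)}S_g(x,u)\,du\,d\mu(x).$$

By (P3), $\Psi$ is continuous on $\mathcal F\times\mathcal F$, and it is affine in $g$. The correspondence $f\mapsto\arg\max_g\Psi(f,g)$ therefore has a fixed point $f_*$. Since $S_{f_*}\le S_{f_*^+}$,

$$\Psi(f_*,g)\le\Psi(f_*,f_*)\le\int\tau(f_*,x)\,d\mu(x)\qquad\forall g\in\mathcal F.$$

For $x\in A$ as in the hypothesis, put $M=M(f_*,x)$ and $u_0=2(r_A-x)$. Then $u_0+\frac12M\subseteq M$. The function $S_g(x,\cdot)$ is convex and nonnegative. By (P2) and Jensen's inequality on $u_0+\frac12M$,

$$B_g(x,r_A)\le S_g(x,u_0)\le\frac{2^d}{\operatorname{vol}M}\int_MS_g(x,u)\,du.$$

Integrating and using (P1) proves the lemma. ■

**Proof of Theorem 1.** We shall construct a continuous function $\tau$ with small integral, such that for every $f$ some small tree satisfies the hypothesis of Lemma 4. The construction adapts the facility-location radii of Mettu and Plaxton (2003).

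Let $L$ be the least positive integer with $h_L\le\epsilon$, and let $I=\{0,\ldots,L\}$. In the empirical case, let $n_0$ be the least positive integer with $\sigma^{4(n_0-2)}\ge n_0N$, and if $L\ge n_0$, keep only the last $n_0$ elements of $I$. Put

$$n=|I|,\qquad\lambda=\epsilon n/m.$$

It suffices to obtain loss $C\epsilon n$. If $I$ was shortened, then $h_L\ge\sigma^{-4}\epsilon$ gives

$$h_{\min I}/N\ge\lambda.\tag{8}$$

Fix $f\in\mathcal F$, and use the neighborhoods of the constant sequence $g_k=f$. For $k\in I$ and $x\in\Omega$, define the smoothed mass

$$w_k(x)=\int\big(1-8\|y-x\|_{x,k}\big)_+\,d\mu(y).$$

It satisfies $\frac12\mu(E_{k+1}(x))\le w_k(x)\le\mu(E_k(x))$. Set

$$\chi_k(x)=\min\Big\{1,\Big(2-\frac{h_kw_k(x)}\lambda\Big)_+\Big\},\qquad\tau(f,x)=\sigma^{20}\Big(h_L+\sum_{k\in I}h_k\chi_k(x)\Big).$$

By (P3), $\tau$ is jointly continuous in $(f,x)$.

*A set of $m$ centers.* Let $F$ be the average of the functions $F_k$ of Lemma 3 over $k\in I'=I\cup\{L+1,L+2\}$. By hypothesis, some partition with at most $m$ cells has $\Delta_{-F}\le2\epsilon$. Let $Y\subseteq\Omega$ be its set of centroids. By (P1) and Lemma 3,

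$$\sum_{k\in I'}h_k\,\mu\big(\Omega\setminus E_k(Y)\big)\le C\epsilon n.\tag{9}$$

*The integral of $\tau$.* In $\sum_{k\in I}h_k\int\chi_k\,d\mu$, the points outside $E_{k+2}(Y)$ contribute at most $C\epsilon n$ in total, by (9).

Now fix $y\in Y$. Let $k_0$ be the first $k\in I$, if any, for which some $x\in\Omega\cap E_{k+2}(y)$ has $\chi_k(x)>0$. For that point $x$, Lemma 1(b) gives

$$\mu(E_{k_0+2}(y))\le\mu(E_{k_0+1}(x))\le4\lambda/h_{k_0}.$$

The sets $E_{k+2}(y)$ decrease with $k$, so together they contribute at most $\sum_{k\ge k_0}4\lambda h_k/h_{k_0}\le8\lambda$. Summing over $y\in Y$ yields

$$\int\tau(f,x)\,d\mu(x)\le C\epsilon n.\tag{10}$$

*The sites.* For $x$ in the support of $\mu$, let $k(x)$ be the largest $k\in I$ with $h_kw_k(x)\ge\lambda$. If there is none, put $k(x)=-1$; by (8), this can happen only when $I$ was not shortened. Either $k(x)=L$ or $\chi_{k(x)+1}(x)=1$. In both cases,

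$$h_{k(x)-4}\le\tau(f,x).\tag{11}$$

Call $x$ *remote* if $x\notin E_{k(x)-1}(Y)$. A remote point has $k(x)\in I$, by Lemma 1(a). Its neighborhood $E_{k(x)}(x)$ has measure at least $\lambda/h_{k(x)}$, and it is disjoint from $E_{k(x)}(Y)$ by Lemma 1(b). By (9), a family of remote points with pairwise disjoint neighborhoods $E_{k(x)}(x)$ has at most $C\epsilon n/\lambda=Cm$ members.

Choose such a family $Y'$ by adding a maximal set of remote points with $k(x)=L$, then with $k(x)=L-1$, and so on. For every remote $x$, the set $E_{k(x)}(x)$ meets $E_{k(z)}(z)$ for some $z\in Y'$ with $k(z)\ge k(x)$. Hence $x\in E_{k(x)-1}(z)$. The set $Z=Y\cup Y'$ thus has at most $Cm$ points, and every $x$ in the support of $\mu$ lies in $E_{k(x)-1}(Z)$.

*The tree.* Apply Lemma 2 to $Z$. The tree $T_L$ has at most $Cm$ leaves and depth at most $CL$. By (3), $r(x)\in E_{k(x)-4}(x)$ on the support of $\mu$. Consequently

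$$|r(x)-x|_{f,x,h_{k(x)-4}}\le1/8.$$

For $k(x)\ge4$, this follows from the definition of the neighborhoods. For $k(x)<4$, it follows from (P3), since $|r(x)-x|\le2$ and $h_{k(x)-4}\ge\sigma^4$. By (11), we also have $|r(x)-x|_{f,x,\tau(f,x)}\le1/8$.

All of this holds for every $f\in\mathcal F$. Take $f$ to be the function $f_*$ that Lemma 4 associates with $\tau$. By (10), the corresponding tree loses at most $C\epsilon n$ for every $J\in\mathcal J$. ■

**Proof of Theorem 2.** For each $k\ge0$, let $f_k$ be the function given by Lemma 4 for $\tau\equiv h_k$. Put $g_k=\sum_{l\ge k}2^{k-l-1}f_l\in\mathcal F$. Since $g_k=(f_k+g_{k+1})/2$, this sequence is admissible and $S_{f_k}\le2S_{g_k}$. By (P3),

$$|\cdot|_{f_k,x,h_k}\le2\|\cdot\|_{x,k}.$$

Apply Lemma 2 with $Z=\Gamma$. In $T_k$, every $x\in\Gamma$ has $r(x)\in E_{k-3}(x)$. For $k\ge3$, Lemma 4 gives $\Delta_J(T_k)\le2^dh_{k-3}$. No loss exceeds 2, so $\Delta_J(T_k)\le Ch_k$ for all $k\ge1$ and $J\in\mathcal J$.

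To bound $|Z_k|$, let $\nu$ be uniform on $Z_k$. By Lemma 1(c), a neighborhood $E_k(y)$ with $y\in\Omega$ contains at most $C_1$ points of $Z_k$. Suppose that $|Z_k|\ge2C_1m$. Then, for any partition into at most $m$ cells, at least half of the points lie outside the level-$k$ neighborhoods of all the $\nu$-centroids. By (P1) and Lemma 3, $\epsilon_m(\nu)\ge c_1h_k$, where we may take $c_1\le1$. Hence

$$\epsilon_m(\Gamma)<c_1h_k\quad\Longrightarrow\quad|Z_k|<2C_1m.$$

Let $T(\epsilon)=T_k$, where $k$ is the largest integer $k\ge2$ with $c_1h_k>\epsilon$, or $k=1$ if there is none. Then $h_k\le C\epsilon$ and $k\le C\log(e/\epsilon)$. Lemma 2 gives the asserted size and depth. ■

Three consequences follow. The first shows that the trees adapt to the dimension of the data.

**Corollary 1.** *Suppose that $\mu$ is supported on $\gamma([0,1]^s)$, where $\gamma$ has a Lipschitz derivative. There are nested linear trees, one for each $m\ge2$, with at most $m$ leaves, depth $O(\log m)$, and loss $O(m^{-2/s})$ for all $J\in\mathcal J$. The constants depend only on $d$ and $\gamma$. In particular, every $\mu$ admits the rate $m^{-2/d}$, which cannot be improved in general.*

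**Proof.** We use Dudley's argument, in the coordinates of Minty (1962). Let $\Lambda$ be the Lipschitz constant of $D\gamma$. For $f\in\mathcal F$, let $v_t$ be the chosen subgradient at $\gamma(t)$, and put $q(t)=D\gamma(t)^{\mathsf T}v_t+\Lambda t$. By convexity and Taylor's formula,

$$B_f(\gamma(t),\gamma(t'))\le\langle\gamma(t)-\gamma(t'),v_t-v_{t'}\rangle\le\langle t-t',q(t)-q(t')\rangle\le\tfrac14|t+q(t)-t'-q(t')|^2.$$

Cover the bounded range of $t+q(t)$ by at most $m$ cubes of side $O(m^{-1/s})$, and select one parameter $t'$ for each occupied cube. Assign each $x$ to the selected $\gamma(t')$ that minimizes $B_f(x,\gamma(t'))$. By (P1), $\epsilon_m(\Gamma)=O(m^{-2/s})$ for $\Gamma=\Omega\cap\gamma([0,1]^s)$. Now apply Theorem 2 with $\lfloor m/C\rfloor$ in place of $m$, using the root alone for small $m$.

For the last assertion, take $\gamma$ affine onto $[-1,1]^d$. If $\mu$ is uniform on a set $\Omega$ with nonempty interior, then $m$ balls whose radius is a small multiple of $m^{-1/d}$ cover at most half of the mass. Every partition into $m$ cells therefore has loss at least of order $m^{-2/d}$ for $J(x)=-|x|^2/2$. ■

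Next, consider $K\ge2$ class-conditional pmfs on a finite sample space. The *deficiency* of a statistic is the supremum of the increase in Bayes risk caused by observing only that statistic. The supremum is over all priors and all finite decision problems with costs in $[0,1]$ (Le Cam, 1964; Torgersen, 1991).

**Corollary 2.** *If some $m$-valued statistic has deficiency at most $\epsilon\in(0,1]$, then some decision tree with at most $Cm$ leaves has deficiency at most $C\epsilon\log(e/\epsilon)$. Each split tests the sign of a linear combination of the $K$ likelihoods, and $C$ depends only on $K$.*

**Proof.** Let $p$ be the posterior under the uniform prior, and let $\mu$ be its law. For a prior $\pi$ and costs $\ell(y,a)$, the increase in risk for a statistic $U$ is $\mathbb EJ(\mathbb E[p\mid U])-\mathbb EJ(p)$, where

$$J(p)=K\min_a\sum_y\pi(y)\ell(y,a)p(y).$$

This functional is concave and $K$-Lipschitz.

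Conversely, for $f\in\mathcal F$, the function $1/2-f/6$ is a uniform limit on the simplex of finite minima of affine functions with values in $[0,1]$. These minima have the above form with $\pi$ uniform. The given statistic thus satisfies $\mathbb EB_f(p,\mathbb E[p\mid U])\le6\epsilon$. Assigning each $p$ to the best of the $m$ conditional means, and using (P1), gives $\epsilon_m(\mu)\le6\epsilon$. Since also $\epsilon_m(\mu)\le1$, Theorem 1 applies with $\min\{1,6\epsilon\}$. Affine tests of $p$ are linear tests of the likelihoods. ■

Finally, the same trees control functionals that are not Lipschitz.

**Corollary 3.** *Suppose that a partition loses at most $\eta>0$ on all of $\mathcal J$. Then it loses at most $2\omega(\eta)$ on every concave $J$ that has a concave nondecreasing modulus of continuity $\omega$.*

**Proof.** Put $\Lambda=\omega(\eta)/\eta$ and $\tilde J(x)=\max_{y\in\Omega}\{J(y)-\Lambda|x-y|\}$. This function is concave and $\Lambda$-Lipschitz, and $0\le\tilde J-J\le\omega(\eta)$ on $\Omega$. Hence $\Delta_J\le\Lambda\eta+\omega(\eta)$. ■

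**Remark 4.** Corollary 3 covers the functionals $I_\alpha(P;W)=\min_Q\sum_yP(y)D_\alpha(W(\cdot|y)\,\|\,Q)$ of Karakos et al. (2008), where $D_\alpha$ is the Rényi divergence. If $Q\ge\beta Q'$, then $D_\alpha(\cdot\,\|\,Q)\le D_\alpha(\cdot\,\|\,Q')+\log(1/\beta)$. With $K$ classes, this gives $0\le I_\alpha\le\log K$. Mixing the two minimizers then gives

$$0\le I_\alpha((1-\delta)P+\delta P';W)-(1-\delta)I_\alpha(P;W)\le\delta\log K+H(\delta),$$

where $H$ is the binary entropy. Two pmfs at total variation distance $\delta$ are mixtures of this form with a common $P$. So $I_\alpha$ has modulus $Ct\log(e/t)$ for $t\le1$, with $C$ depending only on $K$. A tree that loses at most $\eta\le1$ on $\mathcal J$ therefore loses at most $C\eta\log(e/\eta)$ for all orders $\alpha>0$ and all channels $W$ at once.

## References

Arya, S., da Fonseca, G.D., Mount, D.M., 2017. Optimal approximate polytope membership. In: Proc. SODA 2017. arXiv:1612.01696.

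Arya, S., Malamatos, T., 2002. Linear-size approximate Voronoi diagrams. In: Proc. SODA 2002.

Bhatt, A., Nazer, B., Ordentlich, O., Polyanskiy, Y., 2021. Information-distilling quantizers. IEEE Trans. Inform. Theory 67. arXiv:1812.03031.

Bronshtein, E.M., Ivanov, L.D., 1975. The approximation of convex sets by polyhedra. Siberian Math. J. 16, 852–853.

Bubeck, S., Eldan, R., 2015. The entropic barrier: A simple and optimal universal self-concordant barrier. In: Proc. COLT 2015.

Burshtein, D., Della Pietra, V., Kanevsky, D., Nádas, A., 1992. Minimum impurity partitions. Ann. Statist. 20, 1637–1646.

Chou, P.A., 1991. Optimal partitioning for classification and regression trees. IEEE Trans. Pattern Anal. Mach. Intell. 13, 340–354.

Dahmen, W., Dekel, S., Petrushev, P., 2010. Two-level-split decomposition of anisotropic Besov spaces. Constr. Approx. 31, 149–194.

Dasgupta, S., Frost, N., Moshkovitz, M., Rashtchian, C., 2020. Explainable k-means and k-medians clustering. arXiv:2002.12538.

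de Berg, M., 2000. Linear size binary space partitions for uncluttered scenes. Algorithmica 28, 353–366.

Dudley, R.M., 1974. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 227–236.

Fan, K., 1952. Fixed-point and minimax theorems in locally convex topological linear spaces. Proc. Natl. Acad. Sci. USA 38, 121–126.

Glicksberg, I.L., 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. Amer. Math. Soc. 3, 170–174.

Har-Peled, S., 2001. A replacement for Voronoi diagrams of near linear size. In: Proc. FOCS 2001.

Har-Peled, S., Mendel, M., 2006. Fast construction of nets in low-dimensional metrics and their applications. SIAM J. Comput. 35, 1148–1184.

Karakos, D., Khudanpur, S., Marchette, D.J., Papamarcou, A., Priebe, C.E., 2008. On the minimization of concave information functionals for unsupervised classification via decision trees. Statist. Probab. Lett. 78, 975–984.

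Kartowsky, A., Tal, I., 2017. Greedy-merge degrading has optimal power-law. arXiv:1701.02119.

Le Cam, L., 1964. Sufficiency and approximate sufficiency. Ann. Math. Statist. 35, 1419–1455.

Macbeath, A.M., 1952. A theorem on non-homogeneous lattices. Ann. of Math. 56, 269–293.

Makarychev, K., Shan, L., 2022. Explainable k-means: Don't be greedy, plant bigger trees! In: Proc. STOC 2022.

Mettu, R.R., Plaxton, C.G., 2003. The online median problem. SIAM J. Comput. 32, 816–832.

Minty, G.J., 1962. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346.

Paterson, M.S., Yao, F.F., 1990. Efficient binary space partitions for hidden-surface removal and solid modeling. Discrete Comput. Geom. 5, 485–503.

Tal, I., 2017. On the construction of polar codes for channels with moderate input alphabet sizes. IEEE Trans. Inform. Theory 63, 1501–1509.

Torgersen, E., 1991. Comparison of Statistical Experiments. Cambridge University Press.
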